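\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\big\langle #1\big\rangle}
\newcommand{\tz}{\tilde z}
\newcommand{\tw}{\tilde w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Gauss-Newton from a random start]{Convergence of the Gauss-Newton method from a random start for coded diffraction phase retrieval}
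\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimal-norm Gauss-Newton method for complex phase retrieval from coded diffraction patterns. The method starts at a uniformly random point of a sphere, whose radius is read from the data, and takes exact full steps on one fixed data set. For bounded masks with the standard moment conditions, large $n$, and at most $n^{10}$ measurements, we prove that $L\ge C\log^3n$ masks suffice to recover a fixed signal in $\C^n$ from noiseless data, to relative accuracy $\epsilon$, in $O(\log n+\log\log(1/\epsilon))$ iterations with high probability. One draw of the masks serves all signals whose largest intensity is $O(\log n)$ times their energy, and the result is stable under small adversarial noise.

The convergence proof uses no independence among the measurements. In place of leave-one-out sequences it uses a single auxiliary orbit that stays near the saddle points. This orbit is incoherent by symmetry and by concentration of measure in the starting point, and it repels the true iterates whether or not they are incoherent. The deterministic conditions needed for this argument are verified for random masks by an entropy coupling.
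\end{abstract}

\keywords{Complex phase retrieval, coded diffraction patterns, minimal-norm Gauss-Newton, random initialization, quadratic convergence}
\maketitle

\section{Introduction}

\subsection{Problem setup}
Phase retrieval asks for a vector $x\in\C^n$, up to a global phase, given the intensities
\begin{equation}\label{eq:data}
y_j=|a_j^*x|^2+\xi_j,\qquad j=1,\dots,m .
\end{equation}
The vectors $a_j\in\C^n$ are known and $\xi\in\R^m$ is noise. In the \emph{coded diffraction pattern} (CDP) model \cite{CLS}, the signal is multiplied by $L$ masks and then Fourier transformed. Thus $j=(l,f)$, $m=NL$, and
\begin{equation}\label{eq:cdp}
a_{(l,f)}^*z=\sum_{t=1}^nF_{ft}\,d_{l,t}\,z_t,\qquad 1\le l\le L,\quad 1\le f\le N .
\end{equation}
We allow any $F\in\C^{N\times n}$ with $|F_{ft}|=1$ and $F^*F=NI$. This covers discrete Fourier transforms in any dimension, with or without oversampling. The $d_{l,t}$ are independent copies of a random variable $d$ satisfying the usual conditions
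\begin{equation}\label{eq:mask}
d\overset{\rm law}=-d,\qquad |d|\le M,\qquad \E d^2=0,\qquad \E|d|^2=1,\qquad \E|d|^4=2 .
\end{equation}
The octanary masks of \cite{CLS} are an example.

We apply the Gauss-Newton method to
\begin{equation}\label{eq:ls}
\min_{z\in\C^n}\ \frac1m\sum_{j=1}^m\big(|a_j^*z|^2-y_j\big)^2 .
\end{equation}
Huang \cite{Huang} proved that its minimal-norm version has an asymptotically quadratic rate, without sample splitting, for Gaussian $a_j$ and a spectral starting point. That paper also observed fast convergence for CDPs and asked for an explanation. Its proof keeps all the numbers $|a_j^*z_k|$ small by comparing the iterates with runs that omit one measurement. This requires $a_j$ to be independent of the other vectors, whereas in \eqref{eq:cdp} all $N$ vectors of a pattern share one mask. Huang and Wang \cite{HW} recently treated CDPs by a local argument, again from a spectral starting point.

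Far from the solution, a Gauss-Newton step with no damping or line search is not guaranteed to decrease the objective. So these results leave a basic question open: \emph{does the plain Gauss-Newton iteration find the signal from coded diffraction patterns when its starting direction carries no information?}

\subsection{Related work}
For Gaussian measurements, Gao and Xu \cite{GX} proved quadratic convergence of a resampled Gauss-Newton method for real signals. Duchi and Ruan \cite{DR} proved local quadratic convergence of a prox-linear method for the $\ell_1$ loss. Sun, Qu and Wright \cite{SQW} showed that \eqref{eq:ls} has a benign landscape when $m\gtrsim n\log^3n$. Leave-one-out analysis of nonconvex iterations was developed by Ma, Wang, Chi and Chen \cite{MWCC}. Chen, Chi, Fan and Ma \cite{CCFM} extended it to randomly started gradient descent with $m\gtrsim n\log^{13}m$ real Gaussian measurements. Randomly started message passing is studied in \cite{CSX}.

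For CDPs, PhaseLift recovers a fixed signal from $O(\log^4n)$ masks \cite{CLS}. This was reduced to $O(\log^2n)$ in \cite{GKK} and to the optimal $O(\log n)$ in \cite{HL}. Wirtinger flow converges linearly with $O(\log^4n)$ masks after a resampled spectral initialization \cite{WF}. Cai, Jin, Wu and Xia \cite{CJWX} obtained a benign landscape with $O(\log n)$ masks when $z$ is replaced by a matrix with $O(\log^5n)$ columns.

The closest result is \cite[Theorem 4.1]{HW}. It shows that spectrally initialized Gauss-Newton recovers a fixed signal in $O(\log n+\log\log(1/\epsilon))$ steps from $L\gtrsim\log^6(nL)$ masks. It is stable under noise with $\norm\xi_\infty\lesssim\norm x^2\log^{-5/2}(nL)$. Its analysis takes place in a ball of relative radius of order $\log^{-5/2}(nL)$ around the signal.

\subsection{Our contributions}
We answer the question affirmatively for $L\gtrsim\log^3n$, with $n$ large and $m\le n^{10}$. The iteration count has the same order as in \cite{HW}. The start is random, the exponent of the logarithm in $L$ is halved, and noise of size $\norm\xi_\infty\lesssim\norm x^2/\log n$ is allowed. The signal may depend on the masks, provided that $\max_j|a_j^*x|^2\lesssim\norm x^2\log n$. The proof has three parts.

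\emph{Incoherence from the starting point.} We construct an auxiliary Gauss-Newton orbit that remains near the saddle points of the expected loss. It is an odd Lipschitz function of the random start. Concentration on the sphere then makes it incoherent with every $a_j$, even though the $a_j$ are held fixed.

\emph{No incoherence for the true iterates.} A large value of $|a_j^*z|$ enlarges the Gauss-Newton matrix, which the method inverts. Using this, we show that the auxiliary orbit repels the true iterates along the signal direction. We also show that every point of moderate norm having constant correlation with $x$ is attracted to the solution. Neither statement needs a bound on $|a_j^*z_k|$. The outcome is a theorem for any measurement vectors satisfying three deterministic conditions.

\emph{Uniform estimates for random masks.} We verify these conditions for CDPs by revealing the mask entries in order of decreasing size of the test vectors and coupling them to fresh entries.

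Several ingredients are borrowed. The auxiliary orbit is built by the classical Lyapunov-Perron and cone arguments for invariant manifolds; see \cite{HPS}. Comparing two runs that differ along an unstable direction is the idea behind the saddle escape analysis of \cite{Jin}. A global lower isometry is combined with an upper bound at the signal in McRae's landscape analysis \cite{McRae}. The coupling is that of Marton \cite{Marton}, and charging a data-dependent choice for its entropy follows \cite{RZ}.

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean and operator norms, and
\[
\dist(z,x)=\min_{\phi\in\R}\norm{z-e^{i\phi}x}.
\]
The constants $C,c>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend at most on $M$. Put
\[
u\circ v=\tfrac12(uv^*+vu^*),\qquad S_z=\{h\in\C^n:\Im(z^*h)=0\}.
\]
For Hermitian matrices $X,X'$ define
\[
B(X,X')=\frac1m\sum_j(a_j^*Xa_j)(a_j^*X'a_j),\qquad B_0(X,X')=\tr(XX')+\tr X\tr X',
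\]
and $\norm X_B=B(X,X)^{1/2}$. The form $B_0$ is the expectation of $B$ for standard complex Gaussian $a_j$. Direct computation gives
\begin{align}
B_0(X,z\circ h)&=\Re\, h^*\big(X+(\tr X)I\big)z,\label{eq:B0a}\\
B_0(z\circ h,z\circ h)&=\tfrac12\norm z^2\norm h^2+\tfrac32(\Re z^*h)^2-\tfrac12(\Im z^*h)^2.\label{eq:B0b}
\end{align}
Finally, $\bar y$ and $\bar\xi$ denote the averages of the $y_j$ and the $\xi_j$, and
\[
Y=\frac1m\sum_jy_ja_ja_j^*,\qquad \Xi=\frac1m\sum_j\xi_ja_ja_j^*,\qquad
\nu=\frac{\min\{\norm\Xi,\ \norm\xi/\sqrt m\}}{\norm x^2}.
\]

\subsection{Organization}
Section 2 describes the algorithm and Section 3 states the results. Section 4 proves convergence from four lemmas, and Section 5 discusses what remains open. Appendix A contains the deferred proofs. Appendix B contains the coupling.

\section{The Gauss-Newton Method}

At $z\ne0$, linearizing the residuals in \eqref{eq:ls} gives the problem
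\[
\min_{h\in\C^n}\ \frac1m\sum_j\big(a_j^*(zz^*+2z\circ h)a_j-y_j\big)^2 .
\]
Its solution is not unique, because $z\circ iz=0$. As in \cite{GX,Huang}, we take the solution $h$ of least norm and set $T(z)=z+h$.

\begin{algo}[Randomly started minimal-norm Gauss-Newton]\label{alg}\

\noindent\textbf{Input:} the vectors $a_j$ and the observations $y_j$.

\noindent\textbf{Initialization:} draw $g$ uniformly from the unit sphere of $\C^n$, independently of the $a_j$, $x$ and $\xi$. Set $z_0=\sqrt{\bar y/2}\;g$.

\noindent\textbf{Updates:} $z_{k+1}=T(z_k)$ for $k=0,1,2,\dots$
\end{algo}

Under the conditions of Section 3, $\norm{z\circ h}_B$ vanishes only for $h\in\R\, iz$. The least-norm solution is then the unique solution in $S_z$. Substituting $w=z+2h$, we obtain
\[
T(z)=\tfrac12\big(z+W(z)\big),
\]
where $w=W(z)$ is the unique vector in $S_z$ satisfying the normal equations
\begin{equation}\label{eq:normal}
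B(z\circ w,z\circ h)=\Re\,h^*Yz\qquad\text{for all }h\in\C^n .
\end{equation}
It suffices to impose \eqref{eq:normal} for $h\in S_z$, since both sides vanish at $h=iz$. Note that
\begin{equation}\label{eq:homog}
W(re^{i\phi}z)=r^{-1}e^{i\phi}W(z)\qquad(r>0,\ \phi\in\R).
\end{equation}

\section{Main results}

\begin{theorem}\label{th:main}
Consider the model \eqref{eq:data}--\eqref{eq:mask}. There are $C_0,c_0>0$, depending only on $M$, such that the following holds. Let $n\ge C_0$, $m\le n^{10}$, $\mu\ge\log n$ and
\[
L\ge C_0\,\mu\log^2n .
\]
With probability at least $1-C_0n^{-10}$, the masks have the following property. For every $x\neq0$ and $\xi$ with
\begin{gather}
\max_j|a_j^*x|^2\le\mu\norm x^2,\label{eq:peak}\\
\norm\Xi+|\bar\xi|\le c_0\norm x^2/\log n,\label{eq:noise}
\end{gather}
the iterates of Algorithm \ref{alg} satisfy, with probability at least $1-3n^{-10}$ over $g$,
\begin{subequations}\label{eq:main}
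\begin{align}
\dist(z_{k_0+k},x)&\le\big(2^{-2^k}+C_0\nu\big)\norm x&&(k\ge0),\label{eq:main1}\\
\dist(z_{k+1},x)&\le\frac{C_0\sqrt n}{\norm x}\dist^2(z_k,x)+C_0\nu\norm x&&(k\ge k_0),\label{eq:main2}
\end{align}
\end{subequations}
where $k_0=\lceil C_0\log n\rceil$.
\end{theorem}

For a fixed $x$, Hoeffding's inequality and a union bound give \eqref{eq:peak} with $\mu=C\log n$, with probability at least $1-n^{-10}$. This yields the following.

\begin{corollary}
Fix $x\ne0$ and let $\xi=0$. Suppose that $n\ge C$, $L\ge C\log^3n$ and $m\le n^{10}$. With probability $1-O(n^{-10})$, for every $0<\epsilon<1/4$, Algorithm \ref{alg} reaches $\dist(z_k,x)\le\epsilon\norm x$ within $C\log n+\log_2\log_2(1/\epsilon)$ iterations.
\end{corollary}

The masks enter the proof only through three properties. Define the convex set of incoherent vectors
\[
\K=\K_\tau=\big\{z\in\C^n:\ \norm z\le1,\ \max_j|a_j^*z|\le\tau\big\}.
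\]

\begin{definition}
The vectors $a_1,\dots,a_m$ are \emph{$(M,\tau,\delta)$-regular} if:
\begin{itemize}
\item[(R1)] $\max_j\norm{a_j}\le M\sqrt n$ and $\norm{\frac1m\sum_ja_ja_j^*-I}\le\delta$;
\item[(R2)] $B(X,X)\ge(1-\delta)B_0(X,X)$ for every Hermitian $X$ of rank at most four;
\item[(R3)] $|(B-B_0)(u_1\circ u_2,u_3\circ u_4)|\le\delta$ whenever $u_1,\dots,u_4$ lie in the unit ball and at least two of the four lie in $\K_\tau$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:det}
There are $C_0,c_0>0$, depending only on $M$, such that the following holds. Let $n\ge C_0$, $m\le n^{10}$ and $\tau^2\ge C_0\log n$. Let $a_1,\dots,a_m$ be any $(M,\tau,c_0/\log n)$-regular vectors. If $x\ne0$, $x/\norm x\in\K_\tau$ and \eqref{eq:noise} holds, then \eqref{eq:main} holds with $k_0=\lceil C_0\log n\rceil$, with probability at least $1-3n^{-10}$ over $g$.
\end{theorem}

\begin{theorem}\label{th:reg}
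In the model \eqref{eq:cdp}--\eqref{eq:mask}, let $n\ge2$, $\log n\le L\le n^{10}$ and $\tau^2\ge\log n$. With probability $1-O(n^{-10})$, the vectors $a_j$ are $(M,\tau,\delta)$-regular with
\[
\delta=C\left(\sqrt{\frac{\log n}L}+\frac{\tau^2\log n}L\right).
\]
\end{theorem}

Theorem \ref{th:main} follows from these two theorems with $\tau^2=C\mu$. Indeed, when $L$ is a large multiple of $\mu\log^2n$, both terms in $\delta$ are small multiples of $1/\log n$.

\begin{remark}
By (R1), condition \eqref{eq:noise} holds whenever $\norm\xi_\infty\le c_0\norm x^2/(3\log n)$. Both $x$ and $\xi$ may be chosen after seeing the masks, but not after seeing $g$.
\end{remark}

\begin{remark}
On the same event, the conclusions hold for the spectral start of \cite{Huang}. By \eqref{eq:Y} below and the Davis-Kahan theorem, that start is within $O(\norm x/\log n)$ of the solution set, so Lemma \ref{le:basin} applies to it directly. For the random start, order $\log n$ iterations are necessary; see Remark \ref{re:lower}.
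\end{remark}

\section{Convergence analysis}

By scaling we take $\norm x=1$. In this section and in Sections A.1--A.4, the $a_j$ are fixed $(M,\tau,\delta)$-regular vectors, $\delta$ is smaller than a suitable constant, $x\in\K$, and $\norm\Xi+|\bar\xi|\le\delta$. In particular $\nu\le\delta$. We write $h_\perp=h-xx^*h$.

We first record some consequences of regularity. By (R3) and \eqref{eq:B0a},
\begin{equation}\label{eq:Y}
\norm{Y-Y_0}\le2\delta,\qquad Y_0=I+xx^* .
\end{equation}
By (R2) and \eqref{eq:B0b},
\begin{equation}\label{eq:coer}
\norm z\norm h\lesssim\norm{z\circ h}_B+|\Im z^*h| .
\end{equation}
Define the \emph{excess form}
\[
G=B-(1-\delta)B_0 .
\]
By (R2), it is positive semidefinite on the Hermitian matrices with range in any given subspace of dimension at most four. By (R3), $G(u\circ h,u\circ h)\le3\delta\norm h^2$ for $u\in\K$. Suppose that $u\in\K$ and that $u$, $h$ and the range of $X$ span at most four dimensions. The Cauchy-Schwarz inequality gives
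\begin{equation}\label{eq:excess}
\begin{split}
|G(X,u\circ h)|&\le\sqrt{3\delta}\,\norm h\,G(X,X)^{1/2},\\
|(B-B_0)(X,u\circ h)|&\lesssim\sqrt\delta\,\norm h\norm X_B .
\end{split}
\end{equation}
Thus $G$ may be large, but it has a sign and it nearly vanishes in incoherent directions.

\subsection{Error contraction}
The first lemma locates $W(z)$ for every unit vector $z$, incoherent or not.

\begin{lemma}\label{le:step}
Let $z=\gamma x+v$ be a unit vector, with $\gamma\ge0$, $x^*v=0$ and $\sigma=\norm v$. There is $b\in[1-C\delta,8]$ such that
\begin{align}
|x^*W(z)-b\gamma|&\le C(\sqrt\delta\,\sigma+\nu),\label{eq:step1}\\
\big\|W(z)_\perp-\tfrac{b-2}2v\big\|&\le\tfrac{|b-2|}2\sigma+C(\delta^{1/4}\sigma+\nu),\label{eq:step2}\\
\norm{W(z)-z}&\le C(\sigma+\nu).\label{eq:step3}
\end{align}
\end{lemma}
\begin{proof}See Section \ref{sec:step}.\end{proof}

Up to small errors, $W(z)_\perp$ lies in the ball with diameter $[0,(b-2)v]$. For every admissible $b$, this forces the angle between $z$ and $x$ to decrease.

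\begin{lemma}\label{le:basin}
For each $\kappa\in(0,1/2]$ there are $\delta_\kappa,C_\kappa>0$ and $\lambda\in(0,1)$, depending only on $\kappa$, with the following property. If $\delta\le\delta_\kappa$, then every $z$ with $|x^*z|\ge\kappa\norm z$ and $\kappa\le\norm z\le1/\kappa$ satisfies
\begin{equation}\label{eq:linear}
\dist(T^k(z),x)\le C_\kappa(\lambda^k+\nu)\qquad(k\ge0).
\end{equation}
Moreover, every $z$ with $\dist(z,x)\le1/2$ satisfies
\begin{equation}\label{eq:quad}
\dist(T(z),x)\le C\sqrt n\,\dist^2(z,x)+C\nu .
\end{equation}
\end{lemma}
\begin{proof}See Section \ref{sec:basin}.\end{proof}

\subsection{The shadow sequence}
A random start has correlation of order $n^{-1/2}$ with $x$, far below the errors in Lemma \ref{le:step}. It lies near the sphere $\{v:x^*v=0,\ \norm v^2=1/2\}$, which consists of saddle points of the expected loss. Define
\[
\V=\big\{v:\ x^*v=0,\ \big|\norm v-2^{-1/2}\big|\le\rho\big\},\qquad
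\N=\{\zeta x+v:\ |\zeta|\le\rho,\ v\in\V\}.
\]
We adjust the component of the start along $x$ to produce a sequence that never leaves $\N$. We call it the \emph{shadow sequence}.

\begin{lemma}\label{le:shadow}
There is a constant $C_1\ge3$ such that, for $\rho=C_1\delta$, there are maps $\tz_k:\V\to\N$, $k\ge0$, with the following properties.
\begin{itemize}
\item[(i)] $\tz_0(v)_\perp=v$ and $\norm{\tz_{k+1}(v)-\tz_k(v)}\lesssim\delta$.
\item[(ii)] $\tz_k(-v)=-\tz_k(v)$, and $\tz_k$ is Lipschitz with constant $2(1+C\delta)^k$.
\item[(iii)] If $\tz_k(v)$ and $2\tz_{k+1}(v)-\tz_k(v)$ belong to $\K$, then $\tz_{k+1}(v)=T(\tz_k(v))$.
\end{itemize}
\end{lemma}
\begin{proof}See Section \ref{sec:shadow}.\end{proof}

We keep this value of $\rho$. The next lemma compares the steps taken at two points, only one of which is assumed to be incoherent.

\begin{lemma}\label{le:repel}
Suppose that $\tz\in\N\cap\K$, that $\tw=W(\tz)\in\K$, and that $\norm{\tw-\tz}\lesssim\delta$. For $\norm\Delta\le1/10$, put
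\[
\Delta^+=T(\tz+\Delta)-T(\tz),\qquad\varepsilon=\sqrt\delta+\norm\Delta .
\]
Then
\[
|x^*\Delta^+-3x^*\Delta|\le C\varepsilon\norm\Delta,\qquad
\norm{\Delta_\perp^+}\le\norm{\Delta_\perp}+C\sqrt\varepsilon\,\norm\Delta .
\]
\end{lemma}
\begin{proof}See Section \ref{sec:repel}.\end{proof}

\subsection{Proof of Theorem \ref{th:det}}
Put $\delta=c_0/\log n$ and $k_*=\lceil30\log n\rceil$. Write $z_0=\zeta_0x+v_0$ with $x^*v_0=0$. The modulus of $\zeta_0$, its phase, and the direction of $v_0$ are independent, and the last two are uniform. Also
\[
\PP\big(|\zeta_0|^2>s\norm{z_0}^2\big)=(1-s)^{n-1}\qquad(0\le s\le1).
\]
By (R1) we have $|\bar y-1|\le2\delta$, so $|\norm{z_0}-2^{-1/2}|\le2\delta$. Hence, for large $n$,
\begin{equation}\label{eq:start}
n^{-6}\le|\zeta_0|\le\delta
\end{equation}
with probability at least $1-n^{-10}$. Condition on such a value of $|\zeta_0|$. Then $v_0$ is uniform on a sphere contained in $\V$. Write $\tz_k=\tz_k(v_0)$ and $\Delta_k=z_k-\tz_k$.

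\smallskip
\emph{Step 1: the shadow sequence is an incoherent Gauss-Newton orbit.} For $k\le k_*+1$ we have $(1+C\delta)^k\le2$ if $c_0$ is small. So $v\mapsto a_j^*\tz_k(v)$ is Lipschitz with constant $4M\sqrt n$. It is odd, so it has mean zero. Lemma \ref{le:levy}, applied to its real and imaginary parts in real dimension $2n-2$, gives
\[
\PP\Big(\max_{j}\max_{k\le k_*+1}|a_j^*\tz_k|>\tau/3\Big)\le4m(k_*+2)e^{-c\tau^2}\le n^{-10}.
\]
Outside this event, $\tz_k$ and $2\tz_{k+1}-\tz_k$ lie in $\K$ for all $k\le k_*$, since both have norm $2^{-1/2}+O(\delta)$. By Lemma \ref{le:shadow}, $\tz_{k+1}=T(\tz_k)$ for these $k$, and $\tz_k$ satisfies the hypotheses of Lemma \ref{le:repel}.

\smallskip
\emph{Step 2: the initial separation.} We have $\Delta_0=(\zeta_0-x^*\tz_0)x$, where $x^*\tz_0$ is a function of $v_0$. Given $v_0$, the number $\zeta_0$ is uniform on a circle. It falls in a prescribed disc of radius $n^{-10}|\zeta_0|$ with probability at most $n^{-10}$. Outside this event, \eqref{eq:start} gives
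\[
n^{-16}\le|x^*\Delta_0|\le\delta+\rho,\qquad(\Delta_0)_\perp=0 .
\]
The total probability excluded is at most $3n^{-10}$. The rest of the proof is deterministic.

\smallskip
\emph{Step 3: escape, by induction.} Fix a constant $\kappa_0\le1/60$ so small that, for small $\delta$, both error terms in Lemma \ref{le:repel} are at most $\norm\Delta/2$ whenever $\norm\Delta\le2\kappa_0$. Suppose that $k\le k_*$ and
\[
\norm{(\Delta_k)_\perp}\le|x^*\Delta_k|\le\kappa_0 ,
\]
as is the case for $k=0$. Then $\norm{\Delta_k}/2\le|x^*\Delta_k|$, so
\begin{equation}\label{eq:growth}
\norm{(\Delta_{k+1})_\perp}\le2|x^*\Delta_k|\le|x^*\Delta_{k+1}|\le4|x^*\Delta_k| .
\end{equation}
Since $2^{k_*}n^{-16}>1$, there is a first $k\le k_*$ with $|x^*\Delta_k|>\kappa_0$. At this time $\norm{\Delta_k}\le6\kappa_0\le1/10$. Hence
\[
\tfrac12\le\norm{z_k}\le1,\qquad|x^*z_k|\ge\kappa_0-\rho\ge\kappa_0/2 .
\]

\smallskip
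\emph{Step 4: convergence.} Apply Lemma \ref{le:basin} with $\kappa=\kappa_0/2$, and put $e_k=\dist(z_k,x)$. There are $k_1=O(\log n)$, a constant $C_2$, and $K=C\sqrt n$ such that
\[
e_k\le n^{-1}+C_2\nu\le\tfrac12,\qquad e_{k+1}\le Ke_k^2+C_2\nu\qquad(k\ge k_1).
\]
This proves \eqref{eq:main2}. If $8KC_2\nu>1$, then $n^{-1}\lesssim\nu$, and \eqref{eq:main1} follows from the first inequality. Otherwise we claim that
\[
e_{k_1+k}\le\frac{2^{-2^k}}{2K}+2C_2\nu\qquad(k\ge0).
\]
This holds for $k=0$ when $n$ is large. The induction step follows from $(s+t)^2\le2s^2+2t^2$ and $8KC_2^2\nu^2\le C_2\nu$. Taking $C_0$ large enough that $k_0\ge k_1$ gives \eqref{eq:main1}.\qed

\begin{remark}\label{re:lower}
Lemma \ref{le:levy} applies also to $x^*\tz_0(v)$. Together with the law of $\zeta_0$, it gives $\norm{\Delta_0}\lesssim\sqrt{\log n/n}$ with probability $1-O(n^{-10})$. The last inequality in \eqref{eq:growth} then shows that $|x^*z_k|=O(1/\log n)$ for all $k\le\frac14\log n$. So the order of $k_0$ cannot be improved for Algorithm \ref{alg}.
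\end{remark}

\section{Discussions}

With $O(\log^3n)$ coded diffraction patterns, Gauss-Newton recovers a fixed signal without spectral initialization, resampling or step size control. The only incoherent orbit in the proof is an auxiliary one, and its incoherence comes from the random start.

Three limitations remain. First, we do not reach the order $L\asymp\log n$ known for PhaseLift \cite{HL}. We need $\delta\lesssim1/\log n$ at one place, to keep the Lipschitz constant of the shadow sequence bounded for $\log n$ steps. Lemmas \ref{le:step}--\ref{le:repel} require only a small constant $\delta$. Second, signals that violate \eqref{eq:peak} are not covered. Third, the constant in \eqref{eq:main2} is of order $\sqrt n$, as in \cite{HW}, and we count exact least squares solves. This constant does not affect the order of the iteration count, but we prove neither a dimension-free quadratic rate nor a guarantee for a fixed number of inner iterations.

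\appendix
\section{Proofs of Technical Results}

\subsection{Proof of Lemma \ref{le:step}}\label{sec:step}
Let $w$ be the value of $W(z)$ for noiseless data, and let $h=W(z)-w\in S_z$. By \eqref{eq:normal},
\[
\norm{z\circ h}_B^2=\frac1m\sum_j\xi_j\,a_j^*(z\circ h)a_j
\le\min\Big\{\norm\Xi\norm h,\ \frac{\norm\xi}{\sqrt m}\norm{z\circ h}_B\Big\}.
\]
With \eqref{eq:coer}, this gives
\begin{equation}\label{eq:noisestep}
\norm{W(z)-w}\lesssim\nu .
\end{equation}
It therefore suffices to prove the three estimates for $w$, with $\nu=0$.

Put $X=z\circ w-xx^*$ and $X'=x\circ(z-x)$, so that $X-X'=z\circ(w-x)$. The normal equations read
\begin{equation}\label{eq:orth}
B(X,z\circ h)=0\qquad(h\in\C^n).
\end{equation}
Since $\norm{z-x}\le\sqrt2\sigma$, condition (R3) and \eqref{eq:orth} give
\[
\norm X_B^2+\norm{z\circ(w-x)}_B^2=\norm{X'}_B^2\lesssim\sigma^2 .
\]
As $w-x\in S_z$, it follows that $\norm{w-x}\lesssim\sigma$. This proves \eqref{eq:step3}.

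Let $p=z^*w\in\R$ and $b=4-3p$. By \eqref{eq:B0b}, (R2) and \eqref{eq:orth},
\[
2(1-\delta)p^2\le\norm{z\circ w}_B^2\le\norm{xx^*}_B^2\le2+\delta .
\]
So $b\in[1-C\delta,8]$. By \eqref{eq:B0a}, we have $B_0(X,z\circ h)=\frac12\Re\,h^*q$, where
\[
q=w+(3p-2)z-2\gamma x=(x^*w-b\gamma)\,x+\big(w_\perp-(b-2)v\big).
\]
All matrices below have range in the span of $z,w,x$, so \eqref{eq:excess} applies. Taking $h=e^{i\phi}x\in\K$ in \eqref{eq:orth}, for every $\phi$, gives
\[
|x^*q|\lesssim\sqrt\delta\,\norm X_B\lesssim\sqrt\delta\,\sigma .
\]
This is \eqref{eq:step1}. Next, (R2), \eqref{eq:excess} and \eqref{eq:orth} give
\begin{align*}
\tfrac12\Re\,(w-x)^*q&=B_0(X,X)-B_0(X,X')\\
&\le B(X,X-X')+C\sqrt\delta\,\sigma^2=C\sqrt\delta\,\sigma^2 .
\end{align*}
The components along $x$ contribute $O(\sqrt\delta\,\sigma^2)$ to the left side. Therefore
\[
\norm{w_\perp}^2-(b-2)\Re\,w_\perp^*v\le C\sqrt\delta\,\sigma^2 .
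\]
Completing the square proves \eqref{eq:step2}.\qed

\subsection{Proof of Lemma \ref{le:basin}}\label{sec:basin}
By \eqref{eq:step3} and \eqref{eq:homog}, $\norm W\le C_3$ on the unit sphere for a constant $C_3\ge1$. Put $R=2C_3/\kappa$. Up to a global phase, write the current point as $rz$, with $z=\gamma x+v$ as in Lemma \ref{le:step}. We show that the region
\begin{equation}\label{eq:region}
\gamma\ge\kappa,\qquad\kappa/2\le r\le R
\end{equation}
is invariant, and that $t=\sigma/\gamma$ contracts in it.

By \eqref{eq:homog}, the next point is $z^+=(r^2z+W(z))/(2r)$. For small $\delta_\kappa$, \eqref{eq:step1} gives
\begin{equation}\label{eq:par}
2r|x^*z^+|\ge(r^2+b-\kappa^2/16)\,\gamma .
\end{equation}
Since $b\ge1-C\delta$ and $2r^2\ge\kappa^2/2$, we also have
\begin{align*}
\big|r^2+\tfrac{b-2}2\big|+\tfrac{|b-2|}2&=\max\{r^2,\ |r^2+b-2|\}\\
&=r^2+b-\min\{b,\ 2,\ 2r^2+2b-2\}\le r^2+b-\kappa^2/4 .
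\end{align*}
So \eqref{eq:step2} gives $2r\norm{z^+_\perp}\le(r^2+b-3\kappa^2/16)\sigma+C\nu$. Dividing by \eqref{eq:par},
\[
t^+\le\lambda t+C_\kappa\nu,\qquad\lambda=1-\frac{\kappa^2}{8(R^2+8)}\in\big(\tfrac34,1\big).
\]
For small $\delta_\kappa$ this preserves the bound $t\le\sqrt{1-\kappa^2}/\kappa$, which is equivalent to $\gamma\ge\kappa$. The new radius $r^+=\norm{z^+}$ satisfies
\[
r^+\ge\frac{(r^2+1/2)\gamma}{2r}\ge\frac\kappa2,\qquad r^+\le\frac R2+\frac{C_3}\kappa=R .
\]
Hence \eqref{eq:region} is invariant, and $\sigma_k\le t_k\le C_\kappa(\lambda^k+\nu)$ along the orbit.

By \eqref{eq:step3},
\[
\big|r_{k+1}-\tfrac12(r_k+r_k^{-1})\big|\le C_\kappa(\lambda^k+\nu).
\]
Since $r+r^{-1}\ge2$, we have $r_k\ge1/2$ after a number of steps depending only on $\kappa$. For $r\ge1/2$ we have $0\le\frac12(r+r^{-1})-1\le\frac12|r-1|$. It follows that $|r_k-1|\le C_\kappa(\lambda^k+\nu)$. Now \eqref{eq:linear} follows from $\dist(rz,x)\le|r-1|+\sqrt2\sigma$.

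To prove \eqref{eq:quad}, let $\dist(z,x)\le1/2$. By \eqref{eq:homog} and \eqref{eq:noisestep}, we may assume that $x^*z>0$ and $\xi=0$. Put $e=z-x$ and $e^+=T(z)-x\in S_z$. Then
\[
z\circ W(z)-xx^*=2z\circ e^+-ee^* .
\]
The normal equations with $h=e^+$, followed by (R1), give
\[
2\norm{z\circ e^+}_B\le\norm{ee^*}_B\le M\sqrt{(1+\delta)n}\,\norm e^2 .
\]
Now apply \eqref{eq:coer}.\qed

\subsection{Proof of Lemma \ref{le:shadow}}\label{sec:shadow}
\emph{Step 1: a modified step.} For $1/2\le\norm z\le1$, define the real-linear map $P_z:\C^n\to S_z$ by
\[
P_zq=\frac2{\norm z^2}\Big(q-\frac{zz^*q}{\norm z^2}\Big)+\frac{\Re(z^*q)}{2\norm z^4}\,z .
\]
By \eqref{eq:B0b}, $B_0(z\circ P_zq,z\circ h)=\Re\,h^*q$ for all $h\in S_z$. The population version of $W$ is
\begin{equation}\label{eq:W0}
W_0(z)=P_zY_0z=\frac{2xx^*z}{\norm z^2}+\frac{\norm z^2-3|x^*z|^2}{2\norm z^4}\,z .
\end{equation}
Both $P_z$ and $W_0(z)$ are bounded and Lipschitz in $z$ on this shell, with absolute constants.

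Let $\Pi$ be the nearest-point projection onto $\K$. Since $\K$ is convex and symmetric, $\Pi$ is odd and $1$-Lipschitz. For $w\in\C^n$, define $q(z,w)\in\C^n$ by
\[
\Re\,h^*q(z,w)=\Re\,h^*(Y-Y_0)z-(B-B_0)(\Pi z\circ\Pi w,\ \Pi z\circ h)\qquad(h\in\C^n).
\]
When one of the three projected arguments is varied, the other two remain in $\K$. So (R3) and \eqref{eq:Y} show that $q$ is bounded by $C\delta$ and is $C\delta$-Lipschitz in $(z,w)$. By the contraction principle, the equation
\[
w=W_0(z)+P_z\,q(z,w)
\]
has a unique solution $\widehat W(z)$, and this solution lies in $S_z$.

Subtracting the equations at $z$ and $z'$ gives
\[
\norm{(\widehat W-W_0)(z)-(\widehat W-W_0)(z')}\le C\delta\big(\norm{z-z'}+\norm{\widehat W(z)-\widehat W(z')}\big).
\]
Thus $\widehat W$ is $C$-Lipschitz, and $\widehat W-W_0$ is $C\delta$-Lipschitz and bounded by $C\delta$. By uniqueness, $\widehat W$ is odd. If $z$ and $\widehat W(z)$ lie in $\K$, the projections have no effect, so $\widehat W(z)$ solves \eqref{eq:normal}. Setting $\widehat T(z)=\frac12(z+\widehat W(z))$, we have shown that
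\begin{equation}\label{eq:agree}
z\in\K\ \text{ and }\ 2\widehat T(z)-z\in\K\quad\Longrightarrow\quad\widehat T(z)=T(z).
\end{equation}

\emph{Step 2: the form of $\widehat T$ on $\N$.} For now let $\rho\le1/10$ be arbitrary. Define $H$ on $\N$ by
\begin{equation}\label{eq:model}
\widehat T(\zeta x+v)=3\zeta x+\frac v{\sqrt2\norm v}+H(\zeta x+v).
\end{equation}
Put $s=\norm v$, $r^2=s^2+|\zeta|^2$ and $\alpha=\frac12+\frac{r^2-3|\zeta|^2}{4r^4}$. By \eqref{eq:W0},
\[
H=(\alpha+r^{-2}-3)\,\zeta x+\Big(\alpha-\frac1{\sqrt2s}\Big)v+\tfrac12(\widehat W-W_0).
\]
The two scalar coefficients are smooth functions of $(|\zeta|,s)$ that vanish at $(0,2^{-1/2})$. The gradient of the second also vanishes there. Hence $\norm H\le C_4(\rho^2+\delta)$ on $\N$, and $H$ is $C(\rho+\delta)$-Lipschitz on $\N$. Take $\rho=C_1\delta$ with $C_1=\max\{3,2C_4\}$. For small $\delta$, we get $\norm H\le\rho$, and $H$ is $C\delta$-Lipschitz.

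\smallskip
\emph{Step 3: existence of a trapped orbit.} Fix $v_0=v\in\V$, and let $\pi$ be the projection of $\C$ onto the disc of radius $\rho$. Given $\zeta_0\in\C$, define
\[
H_k=H\big(\pi(\zeta_k)x+v_k\big),\qquad
\zeta_{k+1}=3\zeta_k+x^*H_k,\qquad
v_{k+1}=\frac{v_k}{\sqrt2\norm{v_k}}+(H_k)_\perp .
\]
All the $v_k$ lie in $\V$. The map $\zeta_0\mapsto-\sum_{k\ge0}3^{-k-1}x^*H_k$ is continuous and sends the disc into itself. By Brouwer's theorem it has a fixed point. For this $\zeta_0$,
\[
\zeta_k=-\sum_{k'\ge k}3^{k-k'-1}x^*H_{k'},\qquad\text{so}\qquad|\zeta_k|\le\rho/2 .
\]
Thus $\tz_k(v)=\zeta_kx+v_k$ is an orbit of $\widehat T$ that stays in $\N$. Property (i) follows from \eqref{eq:model}, and (iii) follows from \eqref{eq:agree}.

\smallskip
\emph{Step 4: dependence on $v$.} Take any two orbits of $\widehat T$ that stay in $\N$, and put $A_k=|\zeta_k-\zeta'_k|$ and $D_k=\norm{v_k-v'_k}$. The map $v\mapsto v/(\sqrt2\norm v)$ is $(1+C\delta)$-Lipschitz on $\V$. So \eqref{eq:model} gives
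\[
A_{k+1}\ge3A_k-C\delta(A_k+D_k),\qquad D_{k+1}\le D_k+C\delta(A_k+D_k).
\]
If $A_k>D_k$ for some $k$, then $A_{k+1}\ge2A_k>D_{k+1}$. Repeating this contradicts the boundedness of $A_k$. Hence $A_k\le D_k\le(1+C\delta)^kD_0$ for all $k$. This proves the Lipschitz bound, and also that the trapped orbit is determined by $v$. Since $\widehat T$ is odd, it follows that $\tz_k(-v)=-\tz_k(v)$.\qed

\subsection{Proof of Lemma \ref{le:repel}}\label{sec:repel}
Put $z=\tz+\Delta$ and $\omega=W(z)-\tw$. Then $1/2\le\norm z\le1$ and $\Delta^+=\frac12(\Delta+\omega)$. We have
\[
z\circ W(z)=z\circ\omega+\tw\circ\Delta+\tz\circ\tw .
\]
Subtracting the normal equations at $\tz$ from those at $z$ gives, for all $h\in\C^n$,
\begin{equation}\label{eq:diff}
B(z\circ\omega,z\circ h)=\Re\,h^*Y\Delta-B(\tz\circ\tw,\Delta\circ h)-B(\tw\circ\Delta,z\circ h).
\end{equation}
The constraints $W(z)\in S_z$ and $\tw\in S_{\tz}$ give
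\begin{equation}\label{eq:gauge}
\Im\,z^*\omega=\Im\,\tw^*\Delta .
\end{equation}
Take $h=\omega$ in \eqref{eq:diff}. By (R3), \eqref{eq:Y} and the Cauchy-Schwarz inequality,
\[
\norm{z\circ\omega}_B^2\lesssim\norm\Delta\big(\norm\omega+\norm{z\circ\omega}_B\big).
\]
Together with \eqref{eq:coer} and \eqref{eq:gauge}, this yields
\begin{equation}\label{eq:apriori}
\norm\omega+\norm{z\circ\omega}_B\lesssim\norm\Delta .
\end{equation}

Let $u=\tz_\perp/\norm{\tz_\perp}$ and $e=u/\sqrt2$. The vectors $z,\tz,\tw$ are all within $O(\varepsilon)$ of $e$. Decompose each vector as $h=h_1x+h_2u+h_3$, with $h_1,h_2\in\C$ and $x^*h_3=u^*h_3=0$. By \eqref{eq:B0a} and \eqref{eq:B0b},
\begin{align*}
B_0(e\circ h,e\circ h')&=\tfrac14\Re(\bar h_1h'_1+h_3^*h'_3)+\Re h_2\,\Re h'_2,\\
\Re\,h^*Y_0\Delta-B_0(ee^*,\Delta\circ h)&=\tfrac32\Re(\bar h_1\Delta_1)+\tfrac12\Re(h_3^*\Delta_3).
\end{align*}
Consider the seminorm $[h]=G(z\circ h,z\circ h)^{1/2}$. By \eqref{eq:apriori}, $[\omega]\lesssim\norm\Delta$. A vector $h$ with $h_3=0$ is a combination of $x,\tz\in\K$ with coefficients $O(\norm h)$. So
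\begin{equation}\label{eq:plane}
[h]\lesssim\sqrt\delta\,\norm h\qquad\text{if }h_3=0 .
\end{equation}

On the left of \eqref{eq:diff}, write $B=(1-\delta)B_0+G$. On the right, replace $Y$ by $Y_0$ and $B$ by $B_0$, using \eqref{eq:Y}, (R3) and \eqref{eq:excess} for the three terms respectively. Then replace $z,\tz,\tw$ by $e$ in the terms containing $B_0$. By \eqref{eq:apriori}, the result is
\begin{multline}\label{eq:coord}
\tfrac14\Re\big(\bar h_1(\omega_1-5\Delta_1)\big)+\Re h_2\,\Re(\omega_2+\Delta_2)+\tfrac14\Re\,h_3^*(\omega_3-\Delta_3)\\
+G(z\circ\omega,z\circ h)=O\big(\varepsilon\norm\Delta(\norm h+[h])\big).
\end{multline}
When $h_3=0$, the term containing $G$ is at most $[\omega][h]\lesssim\sqrt\delta\norm\Delta\norm h$ in absolute value. So \eqref{eq:coord} and \eqref{eq:gauge} show that, up to errors $O(\varepsilon\norm\Delta)$,
\[
\omega_1=5\Delta_1,\qquad\Re\omega_2=-\Re\Delta_2,\qquad\Im\omega_2=\Im\Delta_2 .
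\]
Next take $h=\omega_3$. By \eqref{eq:plane}, we have $[\omega_3]\lesssim\norm\Delta$ and
\[
G(z\circ\omega,z\circ\omega_3)\ge[\omega]^2-[\omega][\omega-\omega_3]\ge-C\sqrt\delta\,\norm\Delta^2 .
\]
Hence \eqref{eq:coord} gives $\norm{\omega_3}^2\le\norm{\omega_3}\norm{\Delta_3}+C\varepsilon\norm\Delta^2$, and so
\[
\norm{\omega_3}\le\norm{\Delta_3}+C\sqrt\varepsilon\,\norm\Delta .
\]
Substituting these estimates in $\Delta^+=\frac12(\Delta+\omega)$ proves the lemma.\qed

\subsection{Proof of Theorem \ref{th:reg}}
Put $\theta=\log n/L$, so that $n^{-10}\lesssim\theta\le1$. Clearly $\norm{a_j}\le M\sqrt n$. The matrix $\frac1m\sum_ja_ja_j^*$ is diagonal, with entries $\frac1L\sum_l|d_{l,t}|^2$. Hoeffding's inequality therefore gives (R1) with $\delta=C\sqrt\theta$.

For the other two conditions we use the notation of Appendix B. If $X$ is Hermitian, has rank at most four and has Frobenius norm one, then $X=\sum_{\alpha=1}^4\pm u_\alpha u_\alpha^*$ with $\norm{u_\alpha}\le1$, and $B_0(X,X)\ge1$. So both conditions follow from one-sided bounds
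\begin{equation}\label{eq:goal}
\Phi_0(U)-\avg{\Phi(S_j)}\le\delta,\qquad U=[u_1,u_2,u_3,u_4],\quad\norm U_F\le2,
\end{equation}
in finitely many cases:
\begin{itemize}
\item[(a)] $\Phi(s)=\big(\sum_\alpha\pm|s_\alpha|^2\big)^2$, with no further condition on $U$;
\item[(b)] $\Phi(s)=\pm\Re(\bar s_1s_2)\,\Re(\bar s_3s_4)$, where two prescribed coordinates of $S_j$ have modulus at most $\tau$ for all $j$.
\end{itemize}
Rounding $U$ to the grid $\mathcal G$ changes the left side of \eqref{eq:goal} by $O(n^{-16})$. So it suffices to treat $U\in\mathcal G$, with $2\tau$ in place of $\tau$.

Fix one case. Let $\Omega$ be the event that some admissible $U\in\mathcal G$ violates \eqref{eq:goal}, with $\delta=C_5(\sqrt\theta+\tau^2\theta)$. Suppose that $\PP(\Omega)\ge n^{-10}$. On $\Omega$, let $U$ be the first violator in a fixed ordering of $\mathcal G$. Apply Lemma \ref{le:couple}, and put $R_j=S_j-S_j^\circ$.

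In case (a),
\[
\Phi(S_j)\ge\Phi(S_j^\circ)-C\norm{S_j^\circ}^3\norm{R_j}.
\]
When $\norm{R_j}\le\norm{S_j^\circ}$ this follows from the mean value theorem. Otherwise it follows from $\Phi\ge0$.

In case (b), expand $\Phi(S_j^\circ+R_j)$ by multilinearity. The two prescribed coordinates of $R_j$ have modulus at most $2\tau+\norm{S_j^\circ}$. A term with three factors from $R_j$ contains at least one of these, and the term with four contains both. Hence
\[
\Phi(S_j)\ge\Phi(S_j^\circ)-C\norm{S_j^\circ}^3\norm{R_j}-C\big(\tau^2+\norm{S_j^\circ}^2\big)\norm{R_j}^2 .
\]

By \eqref{eq:c1}, \eqref{eq:c2} and the Cauchy-Schwarz inequality, $\E_\Omega\avg{\norm{S_j^\circ}^3\norm{R_j}}\lesssim\sqrt\theta$. Next, split according to whether $\norm{S_j^\circ}^2$ exceeds a large multiple of $\log n$. Using \eqref{eq:c1}, \eqref{eq:c2} and $\norm{R_j}^2\lesssim n$, we get
\[
\E_\Omega\avg{\norm{S_j^\circ}^2\norm{R_j}^2}\lesssim\theta\log n+n^{-10}\lesssim\tau^2\theta .
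\]
In both cases, \eqref{eq:c3} now gives
\[
\E_\Omega\big[\Phi_0(U)-\avg{\Phi(S_j)}\big]\le C(\sqrt\theta+\tau^2\theta),
\]
with $C$ independent of $C_5$. For $C_5>C$ this contradicts the definition of $\Omega$. So $\PP(\Omega)<n^{-10}$, and a union bound over the cases finishes the proof.\qed

\section{Auxiliary Lemmas}

\begin{lemma}[{\cite[Theorem 5.1.4]{Ver}}]\label{le:levy}
Let $v$ be uniform on a centered sphere of radius at most one in $\R^p$, and let $\psi$ be a real $\Lambda$-Lipschitz function on this sphere. Then, for $t\ge0$,
\[
\PP\big(|\psi(v)-\E\psi(v)|\ge t\big)\le2\exp(-c\,p\,t^2/\Lambda^2).
\]
\end{lemma}

We now work in the model \eqref{eq:cdp}--\eqref{eq:mask}, with $n\ge2$ and $\theta=\log n/L$. Let $\mathcal G$ be the finite set of $U\in\C^{n\times4}$ with entries in $n^{-20}(\mathbb Z+i\mathbb Z)$ and $\norm U_F\le3$. Write $S_j=a_j^*U\in\C^4$, and let $\langle\cdot\rangle$ denote the average over $j$.

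Let $\Phi$ be a linear combination of monomials $s_\alpha s_\beta\bar s_{\alpha'}\bar s_{\beta'}$ on $\C^4$, with coefficients bounded by an absolute constant. Let $\Phi_0(U)$ be the expectation of $\Phi(a^*U)$ for a standard complex Gaussian vector $a$. By Wick's formula, it is obtained by replacing each monomial with
\[
\Gamma_{\alpha\alpha'}\Gamma_{\beta\beta'}+\Gamma_{\alpha\beta'}\Gamma_{\beta\alpha'},\qquad\Gamma_{\alpha\beta}=\sum_tU_{t\alpha}\overline{U_{t\beta}} .
\]

\begin{lemma}\label{le:couple}
Let $\Omega$ be an event determined by the masks, with $\PP(\Omega)\ge n^{-10}$, and let $\E_\Omega$ denote conditional expectation given $\Omega$. Let $U\in\mathcal G$ be any measurable function of the masks on $\Omega$. There are random vectors $S_j^\circ\in\C^4$, with $\norm{S_j^\circ}\lesssim\sqrt n$, such that
\begin{gather}
\E_\Omega\avg{\norm{S_j-S_j^\circ}^2}\lesssim\theta,\label{eq:c1}\\
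\max_j\E_\Omega\exp\big(c\norm{S_j^\circ}^2\big)\lesssim1,\label{eq:c2}\\
\Big|\E_\Omega\big[\avg{\Phi(S_j^\circ)}-\Phi_0(U)\big]\Big|\lesssim\sqrt\theta\label{eq:c3}
\end{gather}
for every $\Phi$ as above.
\end{lemma}

\begin{proof}
All probabilities are conditional on $\Omega$. Let $Q$ be the unconditioned law of $d$.

\smallskip
\emph{Step 1: the order of exposure.} Order the rows of $U$ by decreasing norm, breaking ties by index. Let $t_r$ be the index of the $r$th row in this order, let $u_r\in\C^4$ be that row, and put $w_r=\norm{u_r}^2$. Thus $w_1\ge\dots\ge w_n$ and $\sum_rw_r\le9$. The label $\chi_r=(t_r,u_r)$ takes values in a fixed set of size $J\le n^C$. Put $e_{r,l}=d_{l,t_r}$, and reveal the variables in the order
\begin{equation}\label{eq:order}
\chi_1,\ e_{1,1},\dots,e_{1,L},\quad\chi_2,\ e_{2,1},\dots,e_{2,L},\quad\dots
\end{equation}

Fix values of the first $R$ labels. They specify $R$ distinct pixels, and before conditioning the mask entries at these pixels have law $Q^{\otimes RL}$. Hence the first $R$ blocks of \eqref{eq:order} have a density at most $1/\PP(\Omega)\le n^{10}$, relative to counting measure on the labels and $Q^{\otimes RL}$ on the entries.

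This density is a product of conditional densities. Let $\pi_r$ be the conditional probability of the realized label $\chi_r$, given the preceding terms. Let $Q_{r,l}$ be the conditional law of $e_{r,l}$ given the preceding terms, and let $\varphi_{r,l}=\frac{dQ_{r,l}}{dQ}(e_{r,l})$. Almost surely, for every $R$,
\[
\sum_{r\le R}\Big(\sum_l\log\varphi_{r,l}-\log\frac1{\pi_r}\Big)\le10\log n .
\]
Multiply by $w_R-w_{R+1}\ge0$, where $w_{n+1}=0$, and sum over $R$. This gives
\begin{equation}\label{eq:abel}
\sum_{r,l}w_r\log\varphi_{r,l}\le90\log n+\sum_rw_r\log\frac1{\pi_r}.
\end{equation}
We have $\log(1/\pi_r)\le\log(nJ)+1/(nJ\pi_r)$ and $\E_\Omega[1/\pi_r]\le J$. So the right side of \eqref{eq:abel} has expectation $O(\log n)$.

Put $p_{r,l}=(1-1/\varphi_{r,l})_+$. For $\varphi>0$,
\[
\varphi\,(1-1/\varphi)_+^2\le2(\varphi\log\varphi-\varphi+1).
\]
Indeed, the right side is nonnegative, and for $\varphi\ge1$ the inequality follows from Taylor's formula at $1$. Integrating against $Q$ shows that, given the preceding terms, the expectation of $p_{r,l}^2$ is at most twice that of $\log\varphi_{r,l}$. The weight $w_r$ is determined by those terms. So \eqref{eq:abel} yields
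\begin{equation}\label{eq:Theta}
\E_\Omega\Theta\lesssim\theta,\qquad\text{where }\ \Theta=\frac1L\sum_{r,l}w_rp_{r,l}^2 .
\end{equation}

\emph{Step 2: the coupling.} Given the masks, define $e'_{r,l}$ independently for each $(r,l)$, as follows. With probability $1-p_{r,l}$, set $e'_{r,l}=e_{r,l}$. Otherwise draw $e'_{r,l}$ from the normalization of the measure $(Q-Q_{r,l})_+$.

By the \emph{past} of $(r,l)$ we mean the terms preceding $e_{r,l}$ in \eqref{eq:order}, together with their primed versions. The primed versions depend only on the preceding terms and on independent randomness. So, given the past, $e_{r,l}$ still has law $Q_{r,l}$, and $e'_{r,l}$ has law
\[
\min(Q,Q_{r,l})+(Q-Q_{r,l})_+=Q .
\]
Let $\E'$ denote expectation given the masks. For $j=(l,f)$, define
\[
S'_j=\sum_rF_{ft_r}e'_{r,l}u_r,\qquad S_j^\circ=\E'S'_j .
\]
Then $\norm{S_j^\circ}\le3M\sqrt n$. Since $|e_{r,l}-\E'e'_{r,l}|\le2Mp_{r,l}$ and $F^*F=NI$,
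\[
\avg{\norm{S_j-S_j^\circ}^2}\le4M^2\Theta .
\]
With \eqref{eq:Theta}, this proves \eqref{eq:c1}.

Let $Z_r$ be a real coordinate of the $r$th partial sum of $S'_j$. Given the past of $(r,l)$, which determines $w_r$, the increment $Z_r-Z_{r-1}$ is centered and bounded by $M\sqrt{w_r}$. By Hoeffding's lemma,
\[
\exp\Big(sZ_r-\tfrac12s^2M^2\sum_{r'\le r}w_{r'}\Big)
\]
is a supermartingale for every real $s$. Therefore $\E_\Omega e^{sZ_n}\le e^{9M^2s^2/2}$. This gives \eqref{eq:c2} for $S'_j$, and Jensen's inequality gives it for $S_j^\circ$.

\smallskip
\emph{Step 3: comparison of $S^\circ$ and $S'$.} Put $V_l=\sum_rw_rp_{r,l}\le9$. Given the masks, $S'_j-S_j^\circ$ is a sum of independent, centered, bounded vectors whose variances add up to $O(V_l)$. Its second and fourth moments are therefore $O(V_l)$, and so is its third absolute moment. In the expansion of $\Phi$ about $S_j^\circ$, the linear term has mean zero. Hence
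\[
|\E'\Phi(S'_j)-\Phi(S_j^\circ)|\lesssim\big(1+\norm{S_j^\circ}^2\big)V_l .
\]
For each $l$, the average of $\norm{S^\circ_{(l,f)}}^2$ over $f$ is at most $9M^2$. Also $\frac1L\sum_lV_l\le3\sqrt\Theta$. So
\begin{equation}\label{eq:third}
\Big|\E_\Omega\avg{\Phi(S'_j)-\Phi(S_j^\circ)}\Big|\lesssim\sqrt\theta .
\end{equation}

\emph{Step 4: the fourth moments of $S'$.} We treat $\Phi(s)=s_1s_2\bar s_3\bar s_4$. The same computation applies to every monomial, including those with repeated indices. Fix $r$, write $u_r=(b_1,\dots,b_4)$, and let $s$ be the sum of the first $r-1$ terms of $S'_j$. Given the past of $(r,l)$, the variable $e'_{r,l}$ has law $Q$. By \eqref{eq:mask} and $|F_{ft}|=1$, the expected change in $\Phi$ on adding the $r$th term is
\begin{equation}\label{eq:incr}
b_1\bar b_3\,s_2\bar s_4+b_1\bar b_4\,s_2\bar s_3+b_2\bar b_3\,s_1\bar s_4+b_2\bar b_4\,s_1\bar s_3+2b_1b_2\bar b_3\bar b_4 .
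\end{equation}
Let $\Gamma^{<r}$ be formed like $\Gamma$ from the rows $u_1,\dots,u_{r-1}$. On adding the row $u_r$, the quantity $\Gamma^{<r}_{13}\Gamma^{<r}_{24}+\Gamma^{<r}_{14}\Gamma^{<r}_{23}$ changes by \eqref{eq:incr} with each $s_\alpha\bar s_\beta$ replaced by $\Gamma^{<r}_{\alpha\beta}$. Since $F^*F=NI$,
\[
\big|\avg{s_\alpha\bar s_\beta}-\Gamma^{<r}_{\alpha\beta}\big|\le\sum_{r'<r}w_{r'}\Big|\frac1L\sum_l|e'_{r',l}|^2-1\Big| .
\]
Given everything up to and including $\chi_{r'}$, the variables $e'_{r',1},\dots,e'_{r',L}$ are independent with law $Q$. Summing over $r$ and using $\sum_rw_r\le9$, we obtain
\[
\Big|\E_\Omega\big[\avg{\Phi(S'_j)}-\Phi_0(U)\big]\Big|
\le36\,\E_\Omega\sum_{r}w_{r}\Big|\frac1L\sum_l|e'_{r,l}|^2-1\Big|\lesssim L^{-1/2}.
\]
Together with \eqref{eq:third}, this proves \eqref{eq:c3}.
\end{proof}

\end{document}
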